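# The Entropic Mirror Map Is Optimal for Mirrored Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrored Langevin Dynamics samples from the simplex by mapping it onto $\mathbb R^d$ and running Langevin Dynamics there. Hsieh, Kavis, Rolland and Cevher proved a guarantee for the entropic map on Dirichlet posteriors, and applied it to Latent Dirichlet Allocation (LDA) without one. We determine how much any other fixed map can gain. For $d\ge2$ and prior parameter $\alpha\le1$, the best exponent of the number of observations $N$ in the worst-case condition number is $1$ for Dirichlet posteriors and
$$\max\Big\{1,\ \frac{1+d(1-\alpha)}{2}\Big\}$$
for LDA posteriors. The lower bounds cover all smooth bijections onto $\mathbb R^d$ with smooth inverse. The entropic map attains both, although its LDA duals need not be log-concave. When the second exponent exceeds $1$, we also prove it as a lower bound on the iteration count of the discretized dynamics.

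## 1 Introduction

A common way to sample from a distribution $\mu$ on the simplex is to remove the constraint. One chooses a bijection $\Phi$ onto $\mathbb R^d$, writes the image of $\mu$ as $e^{-W(y)}dy$, and iterates
$$y^{k+1}=y^k-\beta^k\nabla W(y^k)+\sqrt{2\beta^k}\,\xi^k,\qquad x^k=\Phi^{-1}(y^k),\tag{1.1}$$
with independent standard Gaussians $\xi^k$. When $\Phi$ is the gradient of a convex function, this is the discretized **Mirrored Langevin Dynamics** (MLD) of Hsieh et al. [1].

Their main example is that the entropic map makes every Dirichlet posterior log-concave. It leaves two questions. First, the resulting guarantee is proportional to the number of observations $N$. Could a better map avoid this? Second, in **Latent Dirichlet Allocation** [2] the categories are hidden, and log-concavity is lost. What guarantee is possible there?

We answer both, in terms of the exponent of $N$, for maps fixed in advance. On Dirichlet posteriors, no map improves on the exponent $1$. On LDA posteriors, the answer is governed by
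$$D:=d(1-\alpha).$$
For $D<1$, the relaxation time of entropic MLD is bounded uniformly over all topics and documents. For $D>1$, its worst case is $N^{(D-1)/2+o(1)}$, and no map does better. Table 1 gives the resulting condition numbers.

Section 2 defines the condition number. Section 3 determines its optimal exponent, and Section 4 treats the iteration (1.1). The longer proofs are in the appendices.

### 1.1 Related Work

**Sampling with Mirror Maps:** The closest work is [1], which gives upper bounds for log-concave duals. General changes of variables are studied in [3]. Most later work concerns the mirror-Langevin diffusion, whose noise depends on the position [4, 5, 6, 7, 8]. In particular, [7] covers log-concave Dirichlet distributions. We know of no earlier result that determines the optimal exponent over all maps.

**Inference in Topic Models:** Sontag and Roy [9] observe that the posterior of the topic proportions is log-concave for $\alpha\ge1$, and prove hardness of sampling for extremely small $\alpha$. Jonasson [10] analyzes the Gibbs sampler on a small corpus with uniform priors. Wang, Chen and Chewi [11] prove Poincaré inequalities near a boundary mode. Our upper bound is global and assumes nothing about the topics. The competition between boundary and interior in Example 1 resembles that in overfitted mixtures [12].

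**Techniques:** Theorem 2 adapts the length–area argument behind the fact that a ball is not quasiconformally equivalent to $\mathbb R^d$ [13]. Theorem 4 uses the Gamma parametrization found in [14] and the familiar reduction to a local Poincaré inequality, as in [15]. Theorem 5 uses a slow coordinate along a curve of minimizers, in the spirit of [16].

## 2 Preliminaries

### 2.1 Notation

Fix $d\ge2$ and $0<\alpha\le1$. Put $K=d+1$ and $\delta=1-\alpha$, so that $D=d\delta$. Let $\Delta=\{x\in(0,\infty)^K:\sum_ix_i=1\}$. Positive constants $c,C$ may change from line to line and depend only on $d,\alpha$ unless stated otherwise.

An **LDA posterior** with $N$ observations is a probability measure
$$\mu(dx)\propto\prod_{i=1}^Kx_i^{\alpha-1}\prod_{j=1}^N\langle a_j,x\rangle\,dx,\qquad a_j\in[0,\infty)^K\setminus\{0\}.\tag{2.1}$$
This is the posterior of a document's topic proportions given the topics, with $a_{ji}$ proportional to the probability of word $j$ under topic $i$. The conditional posterior of one topic, given the other topics and all proportions, has the same form. If every $a_j$ is a coordinate vector, $\mu$ is a **Dirichlet posterior**.

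### 2.2 Dual Distributions and Condition Numbers

**Assumption 1.** $\Phi:\Delta\to\mathbb R^d$ is a $\mathcal C^3$ diffeomorphism onto $\mathbb R^d$. It may depend on $d$ and $\alpha$, but not on the observations or their number.

The entropic map is $\Phi(x)_i=\log(x_i/x_K)$. For the dual distribution $\nu=\Phi\#\mu=e^{-W}dy$, define
$$\tau=\sup_f\frac{\operatorname{Var}_\nu f}{\mathbb E_\nu\|\nabla f\|^2},\qquad I=\mathbb E_\nu\|\nabla W\|^2,\qquad L=\sup_y\|\nabla^2W(y)\|,$$
where $f$ ranges over nonconstant bounded locally Lipschitz functions. The Poincaré constant $\tau$ is the relaxation time of continuous-time MLD. Thus $L\tau$ counts the steps of size $1/L$ in one relaxation time.

Our **condition number** is $\kappa=I\tau$. It is unchanged by rescaling $\Phi$. The standard inequality $I\le dL$ gives
$$\kappa\le dL\tau.\tag{2.2}$$
We bound $\kappa$ from below and $L\tau$ from above. The lower bounds therefore cannot be attributed to curvature in regions that $\nu$ does not weight.

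For log-concave $\nu$, one has $\tau\le C\operatorname{tr}\operatorname{Cov}(\nu)$ with $C$ universal [17, 18]. For convex $W$, the guarantee of [1] is $O(LdR_0/\epsilon^2)$ iterations for relative entropy $\epsilon$, where $R_0=\mathbb E_\nu\|y-y^0\|^2$ for a starting point $y^0$. Since $LdR_0\ge c\kappa$, lower bounds on $\kappa$ also limit that guarantee.

## 3 Optimality of the Entropic Mirror Map

### 3.1 Main Result

Let $\kappa_\Phi(N)$ be the supremum of $\kappa$ over LDA posteriors with at most $N$ observations.

**Theorem 1 (Optimal exponent).** *Over all maps satisfying Assumption 1,*
$$\min_\Phi\ \limsup_{N\to\infty}\frac{\log\kappa_\Phi(N)}{\log N}=\max\Big\{1,\frac{D+1}{2}\Big\}.$$
*If only Dirichlet posteriors are allowed, the minimum is $1$. The entropic map attains both minima. The same statements hold with $L\tau$ in place of $\kappa$.*

*Proof.* Combine (2.2) with Theorems 2, 3 and 4 below. ∎

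| Posteriors | Lower bound on $\kappa$, every map | Upper bound on $L\tau$, entropic map |
|---|---|---|
| Dirichlet | $N/(\log_2N)^{10}$, infinitely often | $CN$, essentially [1] |
| LDA, $D<1$ | the same | $CN$ |
| LDA, $D=1$ | the same | $CN\log^2N$ |
| LDA, $D>1$ | $N^{(D+1)/2-o(1)}$ | $CN^{(D+1)/2}\log^2N$ |

*Table 1: Worst-case condition numbers with at most $N$ observations.*

### 3.2 A Lower Bound for Dirichlet Posteriors

Suppose one category is never observed. About $N^{(d-1)/2}$ nearly disjoint posteriors then lie along the corresponding facet. As $N$ grows they approach the facet, so their duals must travel to infinity. On the way, they all cross the same spheres, where there is little room for each. This forces some of them to be long and thin.

**Theorem 2 (Cost of removing the constraint).** *Let $\Phi$ satisfy Assumption 1. For infinitely many $N$, some Dirichlet posterior with at most $N$ observations has $\kappa\ge N/(\log_2N)^{10}$.*

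*Proof.* See Appendix A. ∎

**Remark 1.** The theorem fails for $d=1$. The entropic dual of $\mathrm{Beta}(a,b)$, with $a,b\ge\alpha$, is log-concave. It has $I=ab/(a+b+1)$ and variance at most $C(1/a+1/b)$, so $\kappa\le C$.

### 3.3 Matching Bounds for LDA Posteriors

Hidden categories create a second obstruction.

**Example 1 (A topic that imitates the others).** Use coordinates
$$t=1-x_K,\qquad z_i=d\,x_i+x_K-1\quad(i\le d).$$
Then $\sum_iz_i=0$ and $x_i=(t+z_i)/d$. Observe each word $d\,e_i+e_K$, $i\le d$, exactly $n$ times. Observe each of the words $e_K$ and $(4,\dots,4,1)$ exactly $J$ times. The likelihood is
$$\chi(t)^J\prod_{i\le d}(1+z_i)^n,\qquad\chi(t)=(1-t)(1+3t).$$
It confines the posterior near the segment $z=0$ and is maximized at $(t,z)=(1/3,0)$. Near $t=0$ on that segment, the prior behaves like $t^{-D}$. For $D>1$ this is not integrable, and a second mode forms at the vertex $e_K$. Taking $J$ of order $\log n$ makes both modes much heavier than the passage between them. □

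**Theorem 3 (A bottleneck for every map).** *Let $\Phi$ satisfy Assumption 1, and let $D>1$ and $\epsilon>0$. For all large $N$, a posterior from Example 1 with at most $N$ observations has*
$$\tau\ge N^{(D-1)/2-\epsilon},\qquad\kappa\ge N^{(D+1)/2-\epsilon}.$$

*Proof.* See Appendix B. ∎

**Remark 2.** The bound on $\tau$ uses one fixed test function with compact support in $\Delta$. It therefore holds for Langevin diffusion in any fixed Riemannian metric on $\Delta$, including mirror-Langevin diffusions with a fixed mirror map.

No choice of topics or words is substantially worse than Example 1.

**Theorem 4 (Entropic MLD for arbitrary observations).** *Under the entropic map, every LDA posterior with $N\ge1$ observations has $L\le N+K\alpha$ and*
$$\tau\le\begin{cases}C,&D<1,\\ CN^{(D-1)/2}\log^2(2N),&D\ge1.\end{cases}$$
*For Dirichlet posteriors, $\tau\le C$ for every $D$.*

*Proof.* See Appendix C. ∎

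## 4 Discretized Mirrored Langevin Dynamics

The chain (1.1) does not preserve $\nu$, so a large condition number does not by itself make it slow. The next theorem bounds the iterates directly, under the restriction $\beta^k\le1/L$ of [1, Theorem 4].

**Theorem 5 (Iteration lower bound).** *Let $\Phi$ satisfy Assumption 1, and let $D>1$ and $\epsilon>0$. There are posteriors $\mu_N$ from Example 1, with at most $N$ observations, for which the following holds. Start (1.1) at the maximum likelihood estimate and use any step-sizes $\beta^k\le1/L$. Then*
$$\min_{k\le N^{(D+1)/2-\epsilon}}d_{\rm TV}\big(\operatorname{Law}(x^k),\mu_N\big)\longrightarrow1\qquad(N\to\infty).$$

*Proof.* See Appendix D. ∎

**Example 2.** The synthetic experiment of [1] has $11$ categories and $\alpha=0.1$, so $D=9$. With observed categories, the optimal exponent is $1$. With hidden categories and the same prior, every fixed mirror map needs $N^{5-o(1)}$ iterations in the worst case. □

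**Remark 3.** Our results concern worst-case data at fixed $d$ and $\alpha$. The upper bound in Theorem 4 is on $L\tau$. From a warm start, the proximal sampler has iteration complexity linear in this quantity [19]. The general bound of [20] for (1.1) is quadratic in it, and we do not prove that (1.1) itself matches Theorem 5.

## A Proof of Theorem 2

Write $N=2^k$. Suppose, for a contradiction, that for all large $k$ every Dirichlet posterior with at most $N$ observations has $\kappa\le N/k^{10}$. The constants below do not depend on $\Phi$.

### A.1 Posteriors Along a Facet

Draw $q$ uniformly from the $(d-1)$-dimensional set
$$\Big\{q:\ q_K=0,\ \sum_iq_i=1,\ q_i\ge\tfrac1{2d}\text{ for }i\le d\Big\}.$$
Let $\mu_{q,k}$ be the Dirichlet posterior with counts $\lfloor Nq_i\rfloor$, and let $E_{q,k}=\{x\in\Delta:\|x-q\|\le k/\sqrt N\}$. For large $k$,
$$\mu_{q,k}(E_{q,k}^c)\le Ce^{-ck^2},\tag{A.1}$$
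$$\mathbb P_q(x\in E_{q,k})\le C(k/\sqrt N)^{d-1}\quad\text{for every }x,\tag{A.2}$$
$$\int\min(d\mu_{q,k},d\mu_{q,k+1})\ge c.\tag{A.3}$$
Here (A.2) is a volume bound. For the other two, write $x=g/\|g\|_1$, where the $g_i$ are independent Gamma variables of shape $\lfloor Nq_i\rfloor+\alpha$ and rate $N$. Chernoff's bound gives (A.1).

At both levels $k$ and $k+1$, Stirling's formula shows that $g_i$ has density at least $c\sqrt N$ on $|g_i-q_i|\le N^{-1/2}$ for $i\le d$. At both levels, $g_K$ has density at least $cN$ on $[1/N,2/N]$. This gives (A.3).

### A.2 Slicing by Spheres

Let $F(y)=\min\{2,\max\{1,\|y\|\}\}$. Under $\nu=\Phi\#\mu_{q,k}$, let $m_{q,k}$ be the median of $F$, and put $e_{q,k}=\mathbb E_\nu|F-m_{q,k}|$.

**Lemma 1.** *For large $k$, $\mathbb E_q\,e_{q,k}\le C/k^2$.*

*Proof.* Fix $q$. Let $p$ and $P$ be the density and distribution function of $\rho=\|y\|$, and put $\omega=P(1-P)$. Then
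$$e_{q,k}=\int_1^2\min(P,1-P)\le2\int_1^2\omega.$$

We first record two bounds. For bounded Lipschitz $f$, integration by parts gives $\operatorname{Cov}(f(\rho),P(\rho))=\frac12\int f'\omega$. Since $\operatorname{Var}P(\rho)=1/12$, the Poincaré inequality yields $(\int f'\omega)^2\le\frac\tau3\int f'^2p$. Choosing $f'=\mathbf 1_{[1,2]}\,\omega/p$ gives
$$\int_1^2\omega^2/p\le\tau.\tag{A.4}$$
Next, the density $p_1$ of $y_1$ satisfies $2\sup p_1\le\int|p_1'|\le\sqrt I$. Hence, on $[1,2]$,
$$\omega\le\nu(|y_1|\le2)\le2\sqrt I.\tag{A.5}$$

Let $v(\rho)$ be the fraction of the sphere of radius $\rho$ that lies in $\Phi(E_{q,k})$. Set $\theta=k^2(k/\sqrt N)^{d-1}$. We divide $[1,2]$ into three sets.

1. *Radii with $v(\rho)>\theta$.* By (A.2), Fubini's theorem and Markov's inequality, their Lebesgue measure has expectation at most $C/k^2$ over $q$.

2. *Other radii at which $\Phi(E_{q,k})$ has conditional probability below $1/2$.* Call this set $B$. By (A.1), $\int_Bp\le Ce^{-ck^2}$. By (A.4) and Cauchy–Schwarz, $\int_B\omega\le(C\tau e^{-ck^2})^{1/2}$. Taking the geometric mean with (A.5),
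$$\int_B\omega\le C(\kappa e^{-ck^2})^{1/4}\le C/k^2.$$

3. *The remaining radii.* Let $f$ be the conditional density of $y/\rho$ relative to the uniform probability on $S^{d-1}$. Put $I(\rho)=\mathbb E_\nu[\|\nabla W\|^2\mid\rho]$, so that $\|\nabla f\|_1\le2\sqrt{I(\rho)}$. The Sobolev inequality on the sphere states that $\|f-1\|_{(d-1)/(d-2)}\le C\|\nabla f\|_1$, with the supremum norm when $d=2$. Half of the mass of $f$ lies on a set of measure at most $\theta$, so Hölder's inequality gives
$$\tfrac12\le\theta+C\theta^{1/(d-1)}\sqrt{I(\rho)}.$$
For large $k$ this implies $1\le Ck^3\sqrt{I(\rho)/N}$. By (A.4) and $\int I(\rho)p(\rho)\,d\rho=I$, the integral of $\omega$ over these radii is at most
$$\frac{Ck^3}{\sqrt N}\int_1^2\omega\sqrt{I(\rho)}\,d\rho\le Ck^3\sqrt{\kappa/N}\le C/k^2.$$

Adding the three bounds proves the lemma. ∎

### A.3 Conclusion

Integrate $|m_{q,k}-m_{q,k+1}|\le|F-m_{q,k}|+|F-m_{q,k+1}|$ against the common part of the two duals. By (A.3),
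$$|m_{q,k}-m_{q,k+1}|\le C(e_{q,k}+e_{q,k+1}).$$
Lemma 1 therefore provides $k_0$ such that
$$\mathbb E_q\sum_{k\ge k_0}|m_{q,k}-m_{q,k+1}|<1.$$
The same $k_0$ works for every positive multiple of $\Phi$, because $\kappa$ is scale invariant.

There are finitely many posteriors at level $k_0$, so we may rescale $\Phi$ to make $m_{q,k_0}=1$ for all $q$. The set $\Phi^{-1}(\{\|y\|\le2\})$ is compact in $\Delta$, while $\mu_{q,k}$ concentrates at the boundary point $q$. Hence $m_{q,k}=2$ for large $k$. The sum is then at least $1$ for every $q$, a contradiction. ∎

## B Proof of Theorem 3

In Example 1, take $n=\lfloor N/(2d)\rfloor$ and $J=O(\log n)$. Fix $0<\eta\le1/100$. Here and in Appendix D, constants may also depend on $\Phi$ and $\eta$, and $n$ is large. We identify $\Delta$ with $\mathbb R^d$ through $\Phi$ and take all gradients in $y$.

### B.1 Masses of the Two Modes

Put $W_1=-\sum_{i\le d}\log(1+z_i)$. Since $\sum_i z_i=0$, we have $W_1\ge c\|z\|^2$ on $\Delta$, and $W_1\le C\|z\|^2$ for $\|z\|\le1/2$. The posterior is proportional to the measure
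$$m=n^{(d-1)/2}e^{-nW_1}\chi(t)^J\prod_{i\le K}x_i^{-\delta}\,dt\,dz.$$
Define compact subsets of $\Delta$ by
$$R=\{\eta\le t\le\tfrac34,\ \|z\|\le\tfrac\eta2\},\qquad R'=\{2\eta\le t\le\tfrac23,\ \|z\|\le\tfrac\eta4\}.$$
On $R$ the prior factor lies between two constants. As $\max\chi=\chi(1/3)=4/3$,
$$c(5/4)^J\le m(R')\le m(R)\le C(4/3)^J,\qquad\mathbb E_\mu\big[\|z\|^2\mathbf 1_R\big]\le C/n.\tag{B.1}$$
On $\{2\le t\sqrt n\le3,\ \|z\|\sqrt n\le1\}$, we have $\chi\ge1$ and the prior factor is at least $cn^{D/2}$. Thus
$$m(R^c)\ge cn^{(D-1)/2}.\tag{B.2}$$
Finally, $\chi(t)\le e^{2t}$ everywhere, and $\chi(t)\le1$ for $t\ge2/3$. For $\|z\|>\eta/4$, we have $\chi^Je^{-nW_1/2}\le1$. So $\chi^Je^{-nW_1}\le e^{4\eta J}e^{-nW_1/2}$ outside $R'$. Since the prior is integrable,
$$m(R\setminus R')\le Ce^{4\eta J},\qquad m(\Delta\setminus R')\le Cn^{(d-1)/2}e^{4\eta J}.\tag{B.3}$$

### B.2 The Condition Number

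Take $J=\lceil5d\log n\rceil$. Then (B.1) and (B.3) give $\mu(R')\to1$. Fix a smooth $F$ with values in $[0,1]$, equal to $1$ on $R'$ and supported in $R$. We have
$$\operatorname{Var}F\ge\mu(R')\mu(R^c),\qquad\mathbb E\|\nabla F\|^2\le C\mu(R\setminus R').$$
By (B.2) and (B.3), $\tau\ge cn^{(D-1)/2-20d\eta}$.

Since $d\ge2$, the gradient $\nabla z_1$ never vanishes. The compactly supported vector field $v=Fz_1\nabla z_1/\|\nabla z_1\|^2$ satisfies
$$\|v\|+|\operatorname{div}v-F|\le C|z_1|\mathbf 1_R.$$
Integration by parts and (B.1) give
$$\tfrac12\le\mathbb E\operatorname{div}v=\mathbb E\langle v,\nabla W\rangle\le C\sqrt{I/n}.$$
Hence $I\ge cn$. Choosing $20d\eta<\epsilon$ proves both claims. ∎

## C Proof of Theorem 4

Up to an additive constant, the entropic dual potential is
$$W=(N+K\alpha)\log\Big(1+\sum_{i\le d}e^{y_i}\Big)-\alpha\sum_{i\le d}y_i-\sum_j\log\Big(a_{jK}+\sum_{i\le d}a_{ji}e^{y_i}\Big).$$
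Each logarithm has Hessian eigenvalues in $[0,1]$, so $L\le N+K\alpha$.

For a Dirichlet posterior, $W$ is convex. Also $y_i=\log g_i-\log g_K$ for independent Gamma variables of shape at least $\alpha$. The variances are bounded, so $\tau\le C$ by Section 2.2.

In the general case we move mass away from the boundary along coordinate lines, and then along rays into a region where the density is nearly constant.

### C.1 Lifting to the Orthant

On $(0,\infty)^K$, let
$$\tilde\mu(dg)\propto e^{-U(g)}\prod_ig_i^{-\delta}\,dg,\qquad U(g)=\|g\|_1-\sum_j\log\langle a_j,g\rangle+\text{const}.$$
Then $g/\|g\|_1$ has law $\mu$. Define
$$\mathcal E(F)=\int\sum_ig_i^2(\partial_iF)^2\,d\tilde\mu.$$
If $F(g)=f(y)$ with $y_i=\log(g_i/g_K)$, then $\mathcal E(F)\le K\,\mathbb E_\nu\|\nabla f\|^2$. It suffices to bound $\operatorname{Var}_{\tilde\mu}F$ in terms of $\mathcal E(F)$.

Let $\hat g$ minimize the convex function $U$ on the closed orthant. Normalize so that $U(\hat g)=0$ and $\langle a_j,\hat g\rangle=1$ for all $j$. The optimality conditions say that $\lambda=\mathbf 1-\sum_ja_j$ is nonnegative and orthogonal to $\hat g$. With $\varphi(r)=r-1-\log r\ge0$, we obtain
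$$U(g)=\langle\lambda,g\rangle+\sum_j\varphi(\langle a_j,g\rangle).\tag{C.1}$$
Also, $U(g)=U(Ng/\|g\|_1)+N\varphi(\|g\|_1/N)$. Consequently,
$$U\le1\ \Rightarrow\ \|g\|_1\le4N,\qquad\quad\|g\|_1\le N/2\ \Rightarrow\ U\ge cN.\tag{C.2}$$

The set $\mathcal B=\{g\ge0:U\le1\}$ is a convex body. Each coordinate of its centroid is at least $1/(K+1)$ times the maximum of that coordinate on $\mathcal B$. Let $g^*$ be the midpoint of the centroid and $\hat g$. It is interior to $\mathcal B$, and
$$U(g^*)\le\tfrac12,\qquad g_i\le2(K+1)g_i^*\quad\text{on }\mathcal B.\tag{C.3}$$

**Lemma 2.** *The function $S(g)=\sqrt N+\sum_j\big(1-1/\langle a_j,g\rangle\big)_+$ satisfies*
$$g_i^*\partial_iU\le4S,\qquad0\le g_i^*\partial_iS\le4N,\qquad S\le2\sqrt{N(1+U)},$$
*where the middle inequality refers to one-sided derivatives.*

*Proof.* By (C.1) and (C.3), $\lambda_ig_i^*\le1$ and $a_{ji}g_i^*\le\langle a_j,g^*\rangle\le4$. The first claim follows from
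$$\partial_iU=\lambda_i+\sum_ja_{ji}\big(1-1/\langle a_j,g\rangle\big).$$
The second holds because $(1-1/r)_+$ is nondecreasing and $1$-Lipschitz. The third follows from $(1-1/r)_+^2\le2\varphi(r)$, (C.1) and Cauchy–Schwarz. ∎

### C.2 A Hardy Inequality

**Lemma 3.** *Let $M\ge1$, $0<\varepsilon\le1$ and $A\subset[\sigma_0,\infty)$. Suppose a positive weight $w$ satisfies*
$$w(\sigma)\le Me^{-\varepsilon(\sigma-\sigma')}w(\sigma')\qquad\text{for all }\sigma\in A,\ \sigma_0\le\sigma'\le\sigma.$$
*Then every locally Lipschitz $f$ satisfies*
$$\int_Af^2w\le\frac{CM}{\varepsilon^2}\Big(\int_{\sigma_0}^\infty f'^2w+\int_{\sigma_0}^{\sigma_0+1/4}f^2w\Big).$$

*Proof.* If $f(\sigma_0)=0$, then for $\sigma\in A$,
$$|f(\sigma)|\sqrt{w(\sigma)}\le\sqrt M\int_{\sigma_0}^\sigma e^{-\varepsilon(\sigma-\sigma')/2}|f'(\sigma')|\sqrt{w(\sigma')}\,d\sigma'.$$
Young's convolution inequality gives $\int_Af^2w\le4M\varepsilon^{-2}\int f'^2w$. In general, apply this to $f(\sigma)\min\{1,4(\sigma-\sigma_0)\}$. ∎

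### C.3 Leaving the Boundary

Let $c_0=\alpha/32$, $A_i=\{g:g_iS(g)\ge c_0g_i^*\}$ and $A=\bigcap_iA_i$. Increasing any coordinate preserves membership in each $A_i$.

Fix a line parallel to $e_i$, and let $b$ be the value of $g_i$ at which it enters $A_i$. For $g_i\le2b$, Lemma 2 and $S^2\ge N$ give
$$S\le S(b)+\frac{4Nc_0}{S(b)}\le2S(b),\qquad g_i\partial_iU\le16c_0=\frac\alpha2.$$
In the variable $\log g_i$, the density on this line is proportional to $g_i^\alpha e^{-U}$. Its logarithmic derivative is thus at least $\alpha/2$ for $g_i\le2b$. Apply Lemma 3 with $\sigma=-\log g_i$, $\sigma_0=-\log(2b)$, $M=1$ and $\varepsilon=\alpha/2$. For the conditional measure on the line, it gives
$$\int_{g_i<b}F^2\le C\int g_i^2(\partial_iF)^2+C\int_{b\le g_i\le2b}F^2.$$
If $A_1\cap\dots\cap A_{i-1}$ meets $\{g_i<b\}$ on this line, it contains the segment $b\le g_i\le2b$. Integrating over lines therefore gives
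$$\int_{A_1\cap\dots\cap A_{i-1}}F^2\,d\tilde\mu\le C\mathcal E(F)+C\int_{A_1\cap\dots\cap A_i}F^2\,d\tilde\mu.$$
Using this for $i=1,\dots,K$ yields
$$\int F^2\,d\tilde\mu\le C\mathcal E(F)+C\int_AF^2\,d\tilde\mu.\tag{C.4}$$

### C.4 Moving Along Rays

For $b\in\partial\mathcal B$, consider the ray $g(r)=g^*+r(b-g^*)$. Put
$$\gamma=\max_i(1-b_i/g_i^*)_+,\qquad s=1-\gamma r=\min\Big\{1,\min_i\frac{g_i(r)}{g_i^*}\Big\}.$$
The ray lies in the open orthant while $s>0$. Parametrize it by $\sigma=r-\log s\in[0,\infty)$, so that $d\sigma/dr=1+\gamma/s$.

By (C.3), increasing coordinates have $|\dot g_i|/g_i\le C$. Decreasing coordinates have $|\dot g_i|/g_i\le\gamma/s$. Hence
$$|dF/d\sigma|^2\le C\sum_ig_i^2(\partial_iF)^2.\tag{C.5}$$
In polar coordinates about $g^*$, the density of $\sigma$ on the ray is proportional to
$$w=e^{-U}\cdot r^{K-1}\cdot\frac{s}{s+\gamma}\cdot\prod_ig_i^{-\delta}.$$

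Take $1/4\le r'\le r$ with $g=g(r)\in A$, and use primes for values at $r'$. Set
$$\theta=1-r'/r,\qquad v=1+U(g),\qquad u=\theta v,\qquad\Lambda=1+\theta/s.$$
Then $g'=(1-\theta)g+\theta g^*$. Since $g\in A$, Lemma 2 gives $1/s\le C\sqrt{Nv}$, and so
$$\Lambda\le1+Cu\sqrt{N/v}.\tag{C.6}$$
If $r>1$, then $b$ lies in the open orthant and $U(b)=1$. Convexity and (C.3) then give $U(g)\ge r/2$. Thus $r\le2v$ in all cases, and $r-r'\le2u$. We now compare the four factors of $w$.

1. Convexity gives $U(g')\le(1-\theta)U(g)+\theta/2$. Hence $e^{-U(g)}\le Ce^{-u}e^{-U(g')}$.

2. Since $r'\ge1/4$, we have $r/r'\le1+8u$.

3. From $s'=(1-\theta)s+\theta$ we get $\Lambda/2\le s'/s\le\Lambda$. Also $s'+\gamma\le(s+\gamma)(1+r-r')$. So the third factor at $r$ is at most $C(1+u)/\Lambda$ times its value at $r'$.

4. Every coordinate satisfies $g_i'/g_i\le1+\theta g_i^*/g_i\le\Lambda$. At least one satisfies $g_i'/g_i\le C(1+u)$. Indeed, if $\|g\|_1\ge N/2$, the largest coordinate does, because $g_i^*\le4N$. Otherwise $v\ge cN$ by (C.2), and (C.6) applies. So the fourth factor at $r$ is at most $C(1+u)\Lambda^{D}$ times its value at $r'$.

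Finally, $\sigma-\sigma'\le2u+\log\Lambda$. For $0<\varepsilon\le1/4$, these bounds and (C.6) give
$$e^{\varepsilon(\sigma-\sigma')}\frac{w(\sigma)}{w(\sigma')}\le C(1+u)^{K+1}e^{-u/2}\Lambda^{D-1+\varepsilon}\le CN^{(D-1+\varepsilon)_+/2}=:M.$$

Let $\mathcal Q=g^*+\frac12(\mathcal B-g^*)$, which is the region $r\le1/2$. Apply Lemma 3 on each ray, with $\sigma_0$ the value of $\sigma$ at $r=1/4$. The interval $[\sigma_0,\sigma_0+1/4]$ corresponds to points of $\mathcal Q$. Integrating over rays and using (C.5),
$$\int_AF^2\,d\tilde\mu\le\frac{CM}{\varepsilon^2}\Big(\mathcal E(F)+\int_{\mathcal Q}F^2\,d\tilde\mu\Big).\tag{C.7}$$

### C.5 Conclusion

On $\mathcal Q$ we have $0\le U\le1$ and $1/2\le g_i/g_i^*\le C$. In the coordinates $g_i/g_i^*$, the set $\mathcal Q$ is convex with bounded diameter, and the density varies on it by a bounded factor.

The Payne–Weinberger inequality [21] states that the uniform measure on a convex body has Poincaré constant at most $\mathrm{diam}^2/\pi^2$. After subtracting a constant from $F$, we therefore have $\int_{\mathcal Q}F^2\,d\tilde\mu\le C\mathcal E(F)$. With (C.4) and (C.7), this gives
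$$\tau\le C\varepsilon^{-2}N^{(D-1+\varepsilon)_+/2}.$$
Take $\varepsilon=\min\{1/4,1-D\}$ if $D<1$, and $\varepsilon=1/(4+\log N)$ otherwise. ∎

## D Proof of Theorem 5

Keep the notation of Appendix B.1. Let $\ell=\log(4/3)$, and now take
$$J=\Big\lfloor\frac{(1-\eta)(D-1)\log n}{2\ell}\Big\rfloor.$$
By (B.1) and (B.2), $\mu(R)\to0$. It remains to show that the iterates stay in $R$ with probability tending to $1$.

### D.1 The Gradient Step

Up to a constant, $W=nW_1+JW_2+W_0$. Here $W_2=\ell-\log\chi\ge0$, and $W_0$ is a fixed $\mathcal C^2$ function. The Hessian of $W_1$ is nonzero on the curve $\Gamma=\{z=0\}$. Hence $L\ge cn$, and every step-size satisfies $\beta\le C/n$. We may assume $L<\infty$, since otherwise the chain does not move.

For $y\in R$, put $y^-=y-\beta\nabla W(y)$. On $R$ we have $c\|z\|\le\|\nabla W_1\|\le C\|z\|$, so
$$\|y^--y\|\le C\beta(n\|z\|+J).\tag{D.1}$$
In particular, $R$ and all these points $y^-$ lie in a fixed open ball $\mathbb B$ centered at the origin.

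At the point $(t,0)$, write the component of $\nabla W_2$ normal to $\Gamma$ as $\sum_{i<d}b_i(t)\nabla z_i$. Define
$$\psi=W_2-\sum_{i<d}b_i(t)z_i.$$
This is a $\mathcal C^2$ function. On $\Gamma$, its gradient is the tangential component of $\nabla W_2$, which vanishes only at $t=1/3$. On $R$, it follows that $\langle\nabla\psi,\nabla z_i\rangle=O(\|z\|)$, and
$$\langle\nabla\psi,\nabla W_1\rangle=O(\|z\|^2),\qquad\langle\nabla\psi,\nabla W_2\rangle=\|\nabla\psi\|^2+O(\|z\|).$$
Taylor's theorem, (D.1) and $J^2\le n$ now give
$$\psi(y^-)-\psi(y)\le\beta\big(-J\|\nabla\psi\|^2+Cn\|z\|^2+C\big).\tag{D.2}$$

Next let $G=n\nabla W_1(y)$ and $e=\nabla W(y)-G$, so that $\|e\|\le CJ$. On $\mathbb B$ we have $\|n\nabla^2W_1\|\le L+CJ\le3L/2$. Since $\beta L\le1$,
$$n\big(W_1(y^-)-W_1(y)\big)\le-\beta\langle G,G+e\rangle+\tfrac34\beta\|G+e\|^2\le\beta\big(-\tfrac18\|G\|^2+2\|e\|^2\big).$$
Therefore
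$$W_1(y^-)-W_1(y)\le\beta\big(-cn\|z\|^2+C\big).\tag{D.3}$$

### D.2 A Lyapunov Function

Let $H=(1-\eta)\psi+A_0W_1$. Choose the constant $A_0$ large enough for two properties to hold. First, by (D.2) and (D.3),
$$H(y^-)-H(y)\le\beta\big(-(1-\eta)J\|\nabla\psi\|^2-n\|z\|^2+C\big)\qquad(y\in R).\tag{D.4}$$
Second, $H\ge\ell-4\eta$ on $2\mathbb B\setminus R$. This can be arranged because $H\ge(1-\eta)W_2-C\|z\|+cA_0\|z\|^2$ on $2\mathbb B$, while outside $R$ either $W_2\ge\ell-2\eta$ or $\|z\|>\eta/2$.

Using a smooth cutoff, interpolate between $H$ on $\mathbb B$ and the constant $\ell$ outside $2\mathbb B$. The new $H$ has bounded first and second derivatives, still satisfies (D.4), and is at least $\ell-4\eta$ everywhere outside $R$.

Let $y^+=y^-+\sqrt{2\beta}\,\xi$. Then
$$H(y^+)\le H(y^-)+\sqrt{2\beta}\langle\nabla H(y^-),\xi\rangle+C\beta\|\xi\|^2.$$
Gaussian integration, with $\beta J^2\to0$, gives
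$$\log\mathbb E\,e^{J(H(y^+)-H(y^-))}\le\beta J^2\|\nabla H(y^-)\|^2+C\beta J.$$
By (D.1), $\nabla H(y^-)=(1-\eta)\nabla\psi(y)+O(\|z\|+J/n)$. Combine this with (D.4), and use $CJ\|z\|\le\frac n2\|z\|^2+1$, to obtain
$$\log\mathbb E\,e^{J(H(y^+)-H(y))}\le\beta J\Big(C-\eta(1-\eta)J\|\nabla\psi\|^2-\frac n2\|z\|^2\Big).$$

On the compact set $R$, the quantities $\nabla\psi$ and $z$ vanish together only at the maximum likelihood estimate, where $H=0$. Since $J\to\infty$, the right side is nonpositive on $R\cap\{H\ge\eta\}$ for large $n$. Thus, for every $y\in R$,
$$\mathbb E\,e^{JH(y^+)}\le e^{JH(y)}+\frac{CJe^{\eta J}}n.$$

Start at the maximum likelihood estimate and stop at the first exit from $R$. Summing the last inequality and applying Markov's inequality gives
$$\mathbb P(\text{exit within }T\text{ steps})\le\Big(1+\frac{CTJe^{\eta J}}n\Big)e^{-(\ell-4\eta)J}.$$
We have $e^{\ell J}\ge cn^{(1-\eta)(D-1)/2}$. If $\eta$ is small enough in terms of $\epsilon$ and $D$, the bound tends to $0$ for $T\le N^{(D+1)/2-\epsilon}$. All these iterates therefore lie in $R$ with probability tending to $1$, while $\mu(R)\to0$. ∎
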